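\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[french, english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{med}
\newcommand\Esp{\mathbb{E}}
\newcommand\Rset{\mathbb{R}}
\newcommand\eps{\varepsilon}

\begin{document}

\begin{center}
  \Large\textsc{Integration of bounded monotone functions: Sharp
    asymptotics for sequential Monte Carlo methods in any fixed
    dimension, attained without bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}

{\bf Résumé.} Nous étudions l'intégration, à partir de $n$ évaluations,
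des fonctions de $[0,1]^d$ dans $[0,1]$ croissantes en chaque variable.
Pour $d$ fixé et $1\le p<\infty$, nous obtenons un équivalent de
l'erreur minimax $L^p$, globale et locale, des méthodes de Monte Carlo
séquentielles. Il est explicite à une constante près, qui ne dépend que
de $d$ et que nous caractérisons par une formule variationnelle. Une
même suite de méthodes sans biais l'atteint. Nous calculons aussi la
constante asymptotique des méthodes déterministes pour $d=2$.

{\bf Mots-clés.} Fonctions monotones, méthodes séquentielles,
estimation sans biais, minimax asymptotique local

\medskip\selectlanguage{english}

{\bf Abstract.} We study the integration, from $n$ evaluations, of
functions $[0,1]^d\to[0,1]$ that are non-decreasing in each variable.
Sequential Monte Carlo methods are known to have minimax rate
$n^{-1/2-1/d}$. For fixed $d$ and $1\le p<\infty$, we find the
first-order asymptotics of their minimax $L^p$ error, both on the whole
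class and on small $L^1$ neighbourhoods of each function. The limit is
the product of a Gaussian moment, an explicit functional of the
integrand, and a constant $\sigma_d$, which we characterize by a
variational formula but do not compute. One sequence of exactly
unbiased methods attains all these limits, and the least favourable
integrand is the probit function. For deterministic methods, the
minimax error is asymptotic to $5\cdot12^{-3/4}n^{-1/2}$ when $d=2$. For
$d\ge3$, we enclose the coefficient of $n^{-1/d}$ between two explicit
numbers, both equivalent to $\sqrt{d/e}$ for large $d$.

\section{Introduction}

This article is concerned with the approximation of
$S(f)=\int_{[0,1]^d}f(x)\,dx$ from $n$ values of $f$. The integrand is
only known to belong to the class $F$ of monotone functions from
$[0,1]^d$ to $[0,1]$, where \emph{monotone} means Borel and
non-decreasing in each variable. The mean output of a bounded model that
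is monotone in each of $d$ independent random inputs takes this form
after a change of variables.

For $d=1$, \citet{kiefer} showed that the deterministic minimax error is
$1/(2(n+1))$. \citet{novak} proved that randomization improves the order
only if the points are chosen sequentially, in which case the order
becomes $n^{-3/2}$. In dimension $d$, \citet{papa} obtained the orders
$n^{-1/d}$ for deterministic methods and $n^{-1/2-1/d}$ for sequential
Monte Carlo methods. Later work has dealt with high dimensions
\citep{hnw,kunsch} and, for $d=1$, with bounds that depend on the
integrand and involve logarithmic factors \citep{ggm}. \citet{bbv}
computed the exact maximal variance of two unbiased nonsequential
methods for $d=1$. They viewed such methods as components of sequential
ones, and proposed as further problems the design of better sequential
methods and the multivariate case. To our knowledge, only orders of
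convergence were available for the minimax error in these problems.

We ask how good a sequential method can be to first order, whether
unbiasedness has a price, and which integrands are hard. Set
\[
  A(f)=\int_{[0,1]^d}\Bigl(\prod_{i=1}^d\partial_if\Bigr)^{1/(d+1)}dx,
\]
and let $\gamma_p$ be the $L^p$ norm of a standard normal variable. We
prove that, for fixed $d$ and $1\le p<\infty$, the minimax $L^p$ error on
an $L^1$ ball of $F$ centred at $f_0$ is
\begin{equation}\label{eq:main}
  \bigl(\sigma_d\,\gamma_p\,A(f_0)^{1+1/d}+o(1)\bigr)\,n^{-1/2-1/d}
\end{equation}
when $n\to\infty$ and then the radius tends to zero. The constant
$\sigma_d\in(0,\infty)$ is defined by a variance minimization problem
for unbiased methods. Yet the lower bound holds for all methods, and one
sequence of unbiased methods attains it for all $f_0$ and $p$. Over the
whole class $F$, formula \eqref{eq:main} holds with $f_0$ equal to the
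probit function
\[
  f^*(x)=\Phi\bigl(\Phi^{-1}(x_1)+\dots+\Phi^{-1}(x_d)\bigr),
\]
where $\Phi$ is the standard normal distribution function.

Several ideas come from elsewhere. The use of priors in lower bounds is
due to \citet{bakh}, and the form of our lower bound follows
\citet{hajek}. The factorization into a cell constant and an integral
functional is modelled on quantization theory \citep{zador}. Up to a
reflection, the graph of $f^*$ is the limit shape of random antichains
found by \citet{epp}, who use the same Gaussian coordinates as our
Proposition~\ref{pr:probit}.

Section~\ref{sec:prelim} defines $\sigma_d$ and describes monotone
functions at small scales. Section~\ref{sec:lower} proves the lower
bound, and Section~\ref{sec:upper} constructs the unbiased methods.
Section~\ref{sec:global} deduces the minimax error over $F$.
Section~\ref{sec:det} applies the same tools to Kiefer's problem for
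$d\ge2$, and Section~\ref{sec:disc} discusses what remains open.

\section{Monotone functions at small scales}
\label{sec:prelim}

A (sequential) method draws a random seed, evaluates the integrand at
$N$ points and returns an estimate $\hat S$. Each point, the decision to
stop and the estimate are measurable functions of the seed and of the
values already seen. The method has \emph{sample size $n$} if $N\le n$
always. It is \emph{bounded} if $N$ and $|\hat S|$ are bounded by a
constant on the class under consideration. For $G\subset F$, put
\[
  e_p(\hat S,G)=\sup_{f\in G}\bigl(\Esp|\hat S(f)-S(f)|^p\bigr)^{1/p},
\]
and let $F(f_0,\delta)=\{f\in F:\|f-f_0\|_1<\delta\}$.

Throughout, $\alpha=d/(d+1)$, the letter $C$ denotes constants that
depend only on $d$, and $S(g)$ is the integral of $g$ over its domain.
Monotone functions are differentiable almost everywhere \citep{cc}. The
inequality of arithmetic and geometric means gives
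\begin{equation}\label{eq:amgm}
  A(f)\le\frac1{d+1}\Bigl(1+\sum_i\int\partial_if\Bigr)
\end{equation}
for every monotone $f$ on $[0,1]^d$, so $A\le1$ on $F$. The pointwise
median of three monotone functions is monotone. If a monotone function
is modified in the interior of a box and remains monotone on the closed
box, then it remains monotone everywhere, as one sees along lines
parallel to the axes.

For a box $B=[a,b]$, write $\osc_Bf=f(b)-f(a)$, and call
$w_f(B)=(|B|\osc_Bf)^\alpha$ the \emph{weight} of $B$. The next lemma
restates the rate-optimal upper bounds of \citet{novak} and
\citet{papa}. We refer to its methods as \emph{crude}.

\begin{lemma}\label{le:crude}
  Let $f$ be monotone on a box $B$.

  (i) If $B$ is cut into $m^d$ congruent cells, their oscillations sum
  to at most $dm^{d-1}\osc_Bf$. Any family of at most $\eps m^d$ cells
  has total weight at most $d\eps^{1-\alpha}w_f(B)$.

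  (ii) Let $t>0$ and $k=1+t^\alpha w_f(B)$. With at most $Ck$
  evaluations, $t\int_Bf$ can be estimated deterministically with error
  at most $Ck$. It can also be estimated without bias, with an error
  that is a sum of at most $Ck$ independent centred terms bounded by $d$.
\end{lemma}

\begin{proof}
  The cells form at most $dm^{d-1}$ chains in the direction
  $(1,\dots,1)$, along which the oscillations telescope. Hölder's
  inequality and $d(1-\alpha)=\alpha$ then give the rest of (i).

  For (ii), compute $w_f(B)$ from two evaluations and take
  $m=1+\lfloor(t^\alpha w_f(B))^{1/d}\rfloor$. The values at the grid
  vertices give bounds $f^-\le f\le f^+$, constant on each cell, with
  $t\int(f^+-f^-)\le dt|B|\osc_Bf/m\le dm^d$. This proves the
  deterministic claim. For the other one, estimate $t\int(f-f^-)$ by
  importance sampling, using $m^d$ independent points with density
  proportional to $f^+-f^-$ (no point is needed if $f^+=f^-$).
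\end{proof}

We now define $\sigma_d$. Let $Q_L=[0,L]^d$ and
$\ell(x)=x_1+\dots+x_d$, and let $\psi(x)$ be the distance from $x$ to
the boundary of $Q_L$. Let $D_L$ be the class of monotone functions
$g:Q_L\to\Rset$ that are equal to $\ell$ on this boundary. It contains
$\ell\pm\psi$. Call $\Esp[(\hat S-S(g))^2+N]$ the \emph{cost} of a method
at $g$, and set
\begin{equation}\label{eq:U}
  U(L)=\inf_{\hat S}\,\sup_{g\in D_L}\bigl(\Var\hat S(g)+\Esp N\bigr),
  \qquad \kappa=\sup_{L\ge1}\frac{U(L)}{L^d},
\end{equation}
where the infimum is over bounded methods that are unbiased on $D_L$.

The crude method shows that $\kappa<\infty$. Also $\kappa>0$: either
$\Esp N\ge1/2$, or with probability at least $1/2$ the method makes no
evaluation, and so gives the same answer for $\ell$ and $\ell+\psi$.
Finally, define $c_d>0$ and $\sigma_d>0$ by
\begin{equation}\label{eq:sigma}
  \sup_{t>0}\frac{at^\alpha-m}{t^2}=c_d\,a^{2/\alpha}m^{1-2/\alpha}
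  \quad(a,m>0),\qquad \sigma_d^2=c_d\,\kappa^{2/\alpha}.
\end{equation}
The first identity holds by scaling. Note that $2/\alpha=2+2/d$ and
$c_1=27/256$.

The functional $A$ enters through the following decomposition.

\begin{lemma}\label{le:cover}
  Let $f_0\in F$ and $0<\eta\le1/4$. There are $\delta\in(0,\eta)$ and a
  partition of $[0,1]^d$ into finitely many boxes with disjoint
  interiors, called regular or residual, with the following properties.

  (i) Each regular box $B_j$ carries an affine function $\ell_j$ that
  increases by the same amount $s_j\in(0,\eta]$ along every edge. The
  numbers $v_j=(|B_j|s_j)^\alpha$ satisfy $|\sum_jv_j-A(f_0)|\le2\eta$.

  (ii) For every $f\in F(f_0,\delta)$, we have $|f-\ell_j|\le\eta s_j$
  on $B_j$, and the residual boxes have total weight at most $C\eta$.
\end{lemma}

\begin{proof}
  Let $\rho=(\prod_i\partial_if_0)^{1/(d+1)}$. Almost every interior
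  point $x$ is both a point of differentiability of $f_0$ and a Lebesgue
  point of $\rho$. If $\rho(x)>0$, put $a=\nabla f_0(x)$. Otherwise put
  $a=\nabla f_0(x)+(\tau,\dots,\tau)$, with $\tau>0$ such that
  $\prod_ia_i=\eta^{d+1}$. The box $B$ with centre $x$ and sides $s/a_i$
  satisfies
  \[
    (|B|s)^\alpha=|B|\Bigl(\prod_ia_i\Bigr)^{1/(d+1)}.
  \]
  For all sufficiently small $s\le\eta$, the concentric box of twice the
  size lies in the cube, $f_0$ is within $\eta s/3$ of its tangent
  function $\ell_B$ at $x$ on that larger box, and
  $|\int_B\rho-\rho(x)|B||\le\eta|B|$.

  Apply Vitali's covering theorem to the points at which
  $\max a_i/\min a_i$ is below a large constant. It provides finitely
  many disjoint such boxes whose complement $R$ satisfies
  $|R|<\eta^{d+1}$ and $\int_R\rho\le\eta$. Declare regular those with
  $\rho(x)>0$. Then (i) holds.

  Let $f\in F(f_0,\delta)$ and let $y$ lie in a selected box $B$. The
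  value $f(y)$ is at most the mean of $f$ on $y+[0,\beta]^d$. For small
  $\beta$, this gives
  \[
    f(y)\le\ell_B(y)+\eta s/3+\beta\textstyle\sum_ia_i+\delta\beta^{-d},
  \]
  and there is a symmetric lower bound. Choosing $\beta$ and then
  $\delta$ small, we get $|f-\ell_B|\le\eta s$ on every selected box. A
  selected box with $\rho(x)=0$ thus has oscillation at most $(d+1)s$,
  and weight at most $(d+1)\eta|B|$.

  It remains to partition $R$. In a fine uniform grid, the proportion of
  cells meeting $R$ is at most $\eta^{d+1}$, so their total weight is at
  most $d\eta$ by Lemma~\ref{le:crude}. If the grid is fine enough, the
  hyperplanes through the faces of the selected boxes cut each cell into
  at most $2^d$ boxes. Those lying in the closure of $R$ complete the
  partition.
\end{proof}

\paragraph{Rescaling.} Given $t>0$, define $\Lambda_j$ by
$\Lambda_j^d=t^\alpha v_j$. Map $B_j$ onto $Q_{\Lambda_j}$ by an
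increasing affine map in each coordinate, and transform the values
affinely so that $\ell_j$ becomes $\ell$. Since
$\Lambda_j^{d+1}=t|B_j|s_j$, each $f\in F(f_0,\delta)$ becomes a monotone
function $g$ on $Q_{\Lambda_j}$ with
\begin{equation}\label{eq:scale}
  |g-\ell|\le\eta\Lambda_j,\qquad t\int_{B_j}(f-\ell_j)=S(g-\ell).
\end{equation}

\paragraph{The pilot stage.} By Lemma~\ref{le:crude}(i), the values of
$f\in F$ on a grid of mesh $1/m$ determine a function $f^-\in F$ with
$\|f-f^-\|_1\le d/m$. In particular $F$, which is closed in $L^1$, is
compact. Given any radii $\delta(f_0)>0$, finitely many balls
$F(f_0,\delta(f_0)/2)$ cover $F$. Hence a fixed number of deterministic
evaluations suffices to select, from a finite list, a centre $f_0$ such
that $f\in F(f_0,\delta(f_0))$. We call this the pilot stage.

\section{A lower bound for sequential methods}
\label{sec:lower}

\begin{theorem}\label{th:lower}
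  Let $d\ge1$, $1\le p<\infty$, $f_0\in F$ and $\delta>0$. For any
  sequential methods $\hat S_n$ with sample size $n$, biased or not,
  \[
    \liminf_{n\to\infty}\,n^{1/2+1/d}\,e_p\bigl(\hat S_n,F(f_0,\delta)\bigr)
    \ge\sigma_d\,\gamma_p\,A(f_0)^{1+1/d}.
  \]
\end{theorem}

The bound applies to all methods, although $\sigma_d$ is defined through
unbiased ones. The reason is that, for a sum of many separate integrals,
no method improves to first order on the unbiased cost of each term. The
next proposition makes this precise. It is a direct-sum theorem; see
\citet{suruga} for theorems of this kind in which every instance has to
be solved.

\begin{proposition}\label{pr:sum}
  Let $L\ge1$, $1\le p<\infty$ and $0<\nu<U(L)$. Let $\hat T_M$ estimate
  $T_M=M^{-1/2}\sum_{i=1}^MS(g_i)$ from at most $\nu M$ sequential
  evaluations in total of $g_1,\dots,g_M\in D_L$. Then
  \[
    \liminf_{M\to\infty}\ \sup_{g_1,\dots,g_M}
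    \bigl(\Esp|\hat T_M-T_M|^p\bigr)^{1/p}\ge\gamma_p\sqrt{U(L)-\nu}.
  \]
\end{proposition}

We first dualize the unbiasedness constraint, in the spirit of
\citet{barankin}.

\begin{lemma}\label{le:dual}
  If $u<U(L)$, there are a finite set $G\subset D_L$, a probability
  $\pi$ on $G$ and a function $h:G\to\Rset$ with $\Esp_\pi h=0$, such
  that every bounded method satisfies
  \begin{equation}\label{eq:dual}
    \Esp_\pi\bigl[(\hat S-S(g)-h(g))^2+N\bigr]\ge u+\Esp_\pi h^2.
  \end{equation}
\end{lemma}

\begin{proof}
  The class $D_L$ has a smallest element $\underline g$, equal to
  $\ell(x)-\min_ix_i$ in the interior of $Q_L$. Let
  $\lfloor\cdot\rfloor_\zeta$ denote rounding down, coordinate by
  coordinate, to a multiple of $\zeta$, and put
  \[
    g^\flat(x)=\max\bigl(\underline g(x),\,
    \lfloor g(\lfloor x\rfloor_\zeta)\rfloor_\zeta\bigr).
  \]
  This function is monotone and $\underline g\le g^\flat\le g$. So
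  $G=\{g^\flat:g\in D_L\}$ is a finite subset of $D_L$. One evaluation
  of $g^\flat$ requires one of $g$. By Lemma~\ref{le:crude}(i),
  $\|g-g^\flat\|_2\to0$ uniformly as $\zeta\to0$.

  If $\hat S$ is unbiased on $G$, apply it to $g^\flat$ and, with
  probability $q$, add $q^{-1}L^d(g-g^\flat)(X)$, where $X$ is uniform
  on $Q_L$. The result is unbiased on $D_L$, and the cost increases by
  at most $2q+q^{-1}L^d\|g-g^\flat\|_2^2$. Taking $q$ and then $\zeta$
  small, we see that no bounded method is unbiased with cost at most $u$
  throughout $G$.

  Consider the pairs $(c,b)\in\Rset^G\times\Rset^G$ such that some
  bounded method has cost at most $c_g$ and bias $b_g$ at each $g$. They
  form a convex set, since methods can be mixed at random. This set
  omits the point with $c\equiv u$ and $b=0$. Hence there is
  $(\pi,\lambda)\ne0$ such that, on this set,
  \[
    \textstyle\sum_g\pi_gc_g+\sum_g\lambda_gb_g\ge u\sum_g\pi_g.
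  \]
  Clearly $\pi\ge0$. Finitely many evaluations identify an element of
  $G$, after which any answer can be returned. Therefore $\pi_g=0$
  implies $\lambda_g=0$. We can thus normalize $\pi$ to be a probability
  and write $\lambda_g=-2\pi_gh(g)$. Completing the square gives
  \eqref{eq:dual}. Applying it to $\hat S+\Esp_\pi h$ shows that it
  remains true after $h$ is centred.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sum}]
  Take $u\in(\nu,U(L))$, apply Lemma~\ref{le:dual} and put
  $\chi=\Esp_\pi h^2$. Draw $g_1,\dots,g_M$ independently from $\pi$, and
  let $H_M=M^{-1/2}\sum_ih(g_i)$. We may assume that exactly
  $n=\lfloor\nu M\rfloor$ evaluations are made. Given the seed and the
  first $k$ evaluations, the compatible tuples form a product set. So
  the $g_i$ are conditionally independent, with laws $\pi_{i,k}$, say.

  \emph{The posterior variance.} For a probability $\varpi$ on $G$, let
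  $W(\varpi)$ be the infimum over bounded methods of
  $\Esp_\varpi[(\hat S-S-h)^2+N]$. Then
  $0\le W(\varpi)\le\Var_\varpi(S+h)$. Since a method may begin by
  evaluating at any point $x$, we also have
  $W(\varpi)\le1+\Esp\,W(\varpi(\cdot\mid g(x)))$. Consequently
  \[
    Y_k=k+\sum_{i=1}^MW(\pi_{i,k})
  \]
  is a submartingale with bounded increments, and $Y_0\ge M(u+\chi)$.
  Its martingale part at time $n$ has variance $O(M)$. Let $m^M$ and
  $\Sigma^M$ be the mean and covariance matrix of
  $Z^M=(T_M-\hat T_M,H_M)$, given the seed and all evaluations. We obtain
  \begin{equation}\label{eq:post}
    \Sigma^M_{11}+2\Sigma^M_{12}+\Sigma^M_{22}
    \ge\frac{Y_n-n}{M}\ge u+\chi-\nu-o_P(1).
  \end{equation}

  \emph{The Gaussian limit.} Pass to a subsequence along which the
  maximal $L^p$ error converges to its lower limit $e_*$, which we may
  assume finite. The pair $(m^M,\Sigma^M)$ is then tight, and converges
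  in law to some $(m,\Sigma)$ along a further subsequence.
  Conditionally, $Z^M-m^M$ is a sum of $M$ independent centred vectors of
  size $O(M^{-1/2})$. Its conditional characteristic function at $\xi$
  is therefore $\exp(-\xi^\top\Sigma^M\xi/2)+O(M^{-1/2})$. It follows
  that $Z^M$ converges in law to a vector $Z$ whose law given
  $(m,\Sigma)$ is $\mathcal N(m,\Sigma)$. The ordinary central limit
  theorem gives $Z_2\sim\mathcal N(0,\chi)$.

  \emph{Reweighting the prior.} Let $b>\chi$ and
  $\omega(z)=e^{z^2/(2b)}$, so that $\Esp\,\omega(Z_2)<\infty$. We claim
  that
  \begin{equation}\label{eq:weight}
    \Esp\bigl[\omega(Z_2)|Z_1|^p\bigr]\le e_*^p\,\Esp\,\omega(Z_2).
  \end{equation}
  Indeed, $H_M$ depends only on the $g_i$. So the inequality holds for
  $Z^M$, with $\min(\omega,r)$ in place of $\omega$ and the maximal error
  in place of $e_*$. Let $M\to\infty$, using Fatou's lemma, and then
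  $r\to\infty$.

  The integrability of $\omega(Z_2)$ forces $\Sigma_{22}<b$ almost
  surely. Given $(m,\Sigma)$, the law of $Z$ reweighted by $\omega(Z_2)$
  is again Gaussian. Its first coordinate has variance
  \[
    \Sigma_{11}+\frac{\Sigma_{12}^2}{b-\Sigma_{22}}
    \ge\Sigma_{11}+2\Sigma_{12}+\Sigma_{22}-b\ge u-\nu+\chi-b,
  \]
  by \eqref{eq:post}. The $L^p$ norm of a normal variable is at least
  $\gamma_p$ times its standard deviation. So \eqref{eq:weight} gives
  $e_*^2\ge\gamma_p^2(u-\nu+\chi-b)$. Let $b\downarrow\chi$ and
  $u\uparrow U(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  Assume that $A(f_0)>0$, and fix $L\ge1$ and $\tau>0$. Apply
  Lemma~\ref{le:cover} with a small $\eta<\delta/(d+1)$, and rescale the
  regular boxes with $t=\tau n^{1/\alpha}$. On $Q_{\Lambda_j}$, replace
  the image $g_0$ of $f_0$ by
  \begin{equation}\label{eq:flat}
    \med(\ell-\phi,\,g_0,\,\ell+\phi),\qquad\phi=(\eta\Lambda_j-\psi)_+.
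  \end{equation}
  This function is monotone, because $\phi$ is $1$-Lipschitz in each
  variable. It equals $g_0$ on the boundary, and $\ell$ on the
  \emph{inner cube} $\{\psi\ge\eta\Lambda_j\}$.

  Pack the inner cubes with
  \[
    M\sim(1-2\eta)^dL^{-d}\,\tau^\alpha n\sum_jv_j
  \]
  translates of $Q_L$. On the $i$th one, replace $\ell$ by the
  corresponding translate of an arbitrary $g_i\in D_L$. Undoing the
  rescaling gives a function $f\in F$ with
  $|f-f_0|\le\max_j\osc_{B_j}f_0\le(d+1)\eta<\delta$. One evaluation of
  $f$ requires at most one evaluation of one $g_i$, and
  $tS(f)-\sum_iS(g_i)$ is a known constant by \eqref{eq:scale}.

  Put $a=(1-2\eta)^dU(L)L^{-d}\sum_jv_j$, so that
  $MU(L)/n\to a\tau^\alpha$. If $a\tau^\alpha>1$,
  Proposition~\ref{pr:sum} with $\nu\downarrow\lim n/M$ gives
  \[
    \liminf_n\,n^{1+2/d}\,e_p\bigl(\hat S_n,F(f_0,\delta)\bigr)^2
    \ge\gamma_p^2\,\frac{a\tau^\alpha-1}{\tau^2}.
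  \]
  Maximize over $\tau$ using \eqref{eq:sigma}, let $\eta\to0$, and take
  the supremum over $L$.
\end{proof}

\section{Unbiased sequential sampling}
\label{sec:upper}

\begin{theorem}\label{th:upper}
  For each $d\ge1$ there are sequential methods $\hat S_n^*$, with sample
  size $n$ and unbiased on $F$, such that for all $1\le p<\infty$ and
  $f_0\in F$,
  \[
    \lim_{\delta\to0}\,\limsup_{n\to\infty}\,n^{1/2+1/d}\,
    e_p\bigl(\hat S^*_n,F(f_0,\delta)\bigr)
    =\sigma_d\,\gamma_p\,A(f_0)^{1+1/d}.
  \]
\end{theorem}

Definition \eqref{eq:U} controls only a variance and a mean number of
evaluations. To respect a fixed sample size and obtain Gaussian moments,
we need many independent problems of bounded size. At that scale the
integrand need not be close to an affine function. We therefore first
bound the cost by a boundary term, which telescopes when cells are put
side by side. For $g$ monotone on $[0,1]^d$, let $\Delta_i(g)$ be the mean
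of $g$ on the face $\{x_i=1\}$ minus its mean on $\{x_i=0\}$, and set
\[
  J(g)=\frac1{d+1}\Bigl(1+\sum_{i=1}^d\Delta_i(g)\Bigr).
\]

\begin{lemma}\label{le:flux}
  Let $K\ge1$ and $\eps>0$. There is $t_0\ge1$ such that, for each
  $t\ge t_0$, some bounded method is unbiased on $KF=\{Kf:f\in F\}$ and
  satisfies
  \[
    t^2\Var\hat S(g)+\Esp N\le(\kappa+\eps)\,t^\alpha J(g)
    \qquad\text{for all }g\in KF.
  \]
\end{lemma}

\begin{proof}
  Write the integrand as $Kf$. Apply Lemma~\ref{le:cover} to each
  $f_0\in F$, with $1/\eta$ a large integer. The quantity $\Delta_i(f)$
  is at least the difference between the means of $f$ on the slabs
  $\{x_i>1-\beta\}$ and $\{x_i<\beta\}$. This difference is continuous in
  $L^1$, and at $f_0$ it is at least
  $\int_{\{\beta<x_i<1-\beta\}}\partial_if_0$. Reducing $\delta$, we may
  therefore assume that $\Delta_i(f)\ge\int\partial_if_0-\eta$ on
  $F(f_0,\delta)$. On this ball, \eqref{eq:amgm} gives
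  \begin{equation}\label{eq:AJ}
    K^\alpha A(f_0)=A(Kf_0)\le J(Kf)+K\eta.
  \end{equation}

  Select $f_0$ by a pilot stage. We estimate $Kt\,S(f)$ piece by piece,
  without bias and with independent randomness, so that costs add. On
  residual boxes use the crude method with parameter $Kt$. Rescale each
  regular box with the same parameter, let $g$ be the image of $f$, and
  put
  \[
    \tilde g=\med(\ell-\psi,\,g,\,\ell+\psi)\in D_{\Lambda_j}.
  \]
  For large $t$ we have $\Lambda_j\ge1$, so $S(\tilde g)$ can be estimated
  at cost at most $\kappa\Lambda_j^d+1$. Now cut $Q_{\Lambda_j}$ into
  $\eta^{-d}$ congruent cells. By \eqref{eq:scale}, $g=\tilde g$ outside
  the cells that touch the boundary, whose proportion is at most
  $2d\eta$. For both functions the weight of $Q_{\Lambda_j}$ is at most
  $C\Lambda_j^d$. By Lemma~\ref{le:crude}, the crude method applied to $g$
  and to $\tilde g$ on the boundary cells estimates $S(g-\tilde g)$ at
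  cost at most $C\eta^{1-\alpha}\Lambda_j^d+C\eta^{-d}$.

  The resulting method is bounded. By \eqref{eq:AJ}, its total cost is at
  most
  \[
    (Kt)^\alpha\bigl(\kappa A(f_0)+C\eta^{1-\alpha}\bigr)+O(1)
    \le t^\alpha\bigl(\kappa J(Kf)+CK\eta^{1-\alpha}\bigr)+O(1),
  \]
  where $O(1)$ depends on neither $t$ nor $f$. Since $J\ge1/(d+1)$, it
  suffices to take $\eta$ small and then $t$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
  Fix a small $\eps>0$, let $K=\eps^{-(d+1)}$, and take $t_0$ from
  Lemma~\ref{le:flux}. Put $M=\eps n/t_0^\alpha$ and $T=n^{1/\alpha}$. In
  Steps 1--4, $n$ is large in terms of $\eps$ and all estimates are
  uniform in $f\in F$. The constants $c>0$ and those in $O(\cdot)$ may
  depend on $\eps$.

  \emph{Step 1: cutting into cells.} Select $f_0$ by a pilot stage, using
  Lemma~\ref{le:cover} with $\eta=\eps$. Cut each regular box $B_j$ into
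  $k_j^d$ congruent cells, where $k_j=\lceil(Mv_j)^{1/d}\rceil$. There are
  at most $C\eps n$ cells. Evaluate $f$ at their extreme corners, and
  call a cell \emph{tame} if its oscillation is at most $Ks_j/k_j$.

  By Lemma~\ref{le:crude}(i), the proportion of non-tame cells in $B_j$ is
  at most $d(d+1)/K$, and their total weight is at most $C\eps v_j$. Use
  the unbiased crude method with parameter $T$ on these cells and on the
  residual boxes. This takes at most $C\eps n$ evaluations. It
  contributes to $T(\hat S-S(f))$ at most $C\eps n$ independent centred
  terms bounded by $d$.

  For a cell $E\subset B_j$, obtain $g_E$ from $f$ by mapping $E$ onto
  $[0,1]^d$, subtracting the value at the lowest corner and multiplying
  by $k_j/s_j$. If $E$ is tame, then $g_E\in KF$. Up to a known constant,
  $\int_Ef=\lambda_ES(g_E)$ with
  $\lambda_E=(v_j/k_j^d)^{1/\alpha}\le M^{-1/\alpha}$. In the sum of the
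  $\Delta_i(g_E)$ over all cells of $B_j$, the interior faces cancel.
  Since $|f-\ell_j|\le\eps s_j$, this gives
  \begin{equation}\label{eq:tele}
    \sum_{E\subset B_j}J(g_E)\le(1+2\eps)\,k_j^d.
  \end{equation}
  Steps 2 and 3 are omitted if there is no tame cell.

  \emph{Step 2: matching the sample size.} Let $t_i=(1+\eps)^it_0$ for
  $0\le i\le I$, and fix a method from Lemma~\ref{le:flux} for each $t_i$.
  For $t\in[t_i,t_{i+1}]$, let ``method $t$'' choose at random between
  methods $t_i$ and $t_{i+1}$, with probabilities interpolated linearly.
  Let $V(t)$ and $\bar N(t)$ be the sums, over tame cells, of its
  variances and of its mean numbers of evaluations on $g_E$. By
  Lemma~\ref{le:flux} and \eqref{eq:tele},
  \begin{equation}\label{eq:lagr}
    t^2V(t)+\bar N(t)\le aMt^\alpha,\qquad a=\kappa A(f_0)+C\eps.
  \end{equation}
  In particular $\bar N(t_0)\le C\eps n$. Since $n/M$ is constant, we can
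  also choose $I$, independently of $n$ and $f$, so that
  $T^2M^{-2/\alpha}V(t_I)\le\eps n$.

  Estimate each $\bar N(t_i)$ by running method $t_i$ on
  $\lceil\sqrt n\rceil$ tame cells drawn uniformly with replacement, and
  interpolate linearly to obtain $\hat N(t)$. These runs use $O(\sqrt n)$
  evaluations. By Hoeffding's inequality, the event
  $\Omega=\{\sup_t|\hat N(t)-\bar N(t)|\le\eps n\}$ has probability
  $1-O(e^{-c\sqrt n})$.

  Let $C_1\eps n$ bound the number of all evaluations so far, where $C_1$
  depends only on $d$, and put $n'=(1-C_1\eps-3\eps)n$. Let $\hat t$ be
  the smallest $t$ with $\hat N(t)\ge n'$, or $t_I$ if there is none. On
  $\Omega$ we have $\hat N(t_0)<n'$. By continuity,
  $\bar N(\hat t)\le n'+\eps n$, and either $\hat t=t_I$ or
  $\bar N(\hat t)\ge n'-\eps n$. In the latter case, \eqref{eq:lagr} and
  \eqref{eq:sigma} give
  $V(\hat t)\le c_d(aM)^{2/\alpha}(n'-\eps n)^{1-2/\alpha}$. In both cases,
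  \begin{equation}\label{eq:var}
    T^2M^{-2/\alpha}\,V(\hat t)
    \le\bigl(\sigma_d^2A(f_0)^{2/\alpha}+C\eps\bigr)\,n
    \quad\text{on }\Omega.
  \end{equation}

  \emph{Step 3: sampling.} Run method $\hat t$ on the tame cells in turn,
  with fresh randomness. Before each cell, check that the number of
  evaluations left exceeds the largest number that any of these methods
  can use. If it does not, stop, and estimate the integral over the
  remaining tame cells from one uniform point in their union. The final
  estimate $\hat S$ is the sum of the estimates of all the pieces.

  This method has sample size $n$. It is unbiased, because each decision
  to stop is made before the cells concerned are sampled. On $\Omega$,
  Hoeffding's inequality shows that the uninterrupted run uses at most
  $n'+2\eps n$ evaluations with probability $1-O(e^{-cn})$. In that case
  there is no interruption.

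  \emph{Step 4: the error.} All the estimates are bounded by a polynomial
  in $n$, so we may neglect interruptions and the complement of $\Omega$.
  Given the runs of Step 2, the quantity $T(\hat S-S(f))$ for the
  uninterrupted method is a sum of $O(n)$ independent centred terms of
  size $O(1)$. Its variance obeys the bound in \eqref{eq:var}, with a
  larger $C$. Apply Lindeberg's theorem along subsequences, with
  Hoeffding's inequality for uniform integrability. Since
  $T/\sqrt n=n^{1/2+1/d}$, we get
  \begin{equation}\label{eq:final}
    n^{1/2+1/d}\bigl(\Esp|\hat S-S(f)|^p\bigr)^{1/p}
    \le\gamma_p\bigl(\sigma_d^2A(f_0)^{2/\alpha}+C\eps\bigr)^{1/2}+o(1),
  \end{equation}
  uniformly in $f$ and in $p\in[1,1/\eps]$. Here $f_0$ is the centre
  selected in Step 1, which satisfies $\|f-f_0\|_1<\eps$.

  \emph{Step 5: conclusion.} If the pilot stage is replaced by any fixed
  $f_0$, then \eqref{eq:final} holds on the ball given by
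  Lemma~\ref{le:cover}. Theorem~\ref{th:lower}, applied around any $f$ in
  this ball, yields
  $\sigma_d^2A(f)^{2/\alpha}\le\sigma_d^2A(f_0)^{2/\alpha}+C\eps$. Thus $A$
  is upper semicontinuous on $F$.

  Let $\hat S_n^*$ be the method above with $\eps=\eps_n\to0$, so slowly
  that the remainder in \eqref{eq:final} tends to zero. (For the finitely
  many initial values of $n$, use simple Monte Carlo.) The upper bound
  follows from \eqref{eq:final} and upper semicontinuity. The lower bound
  is Theorem~\ref{th:lower}.
\end{proof}

\section{The minimax error over the whole class}
\label{sec:global}

Set $A_d=d^{-1/2}(1+1/d)^{(d-1)/2}$. Thus $A_1=1$, $A_2=\sqrt3/2$, and
$A_d\sim\sqrt{e/d}$ for large $d$.

\begin{theorem}\label{th:global}
  For every $d\ge1$ and $1\le p<\infty$,
  \[
    \lim_{n\to\infty}n^{1/2+1/d}\inf_{\hat S_n}e_p(\hat S_n,F)
    =\sigma_d\,\gamma_p\,A_d^{1+1/d},
  \]
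  whether the infimum is over all sequential methods with sample size $n$
  or only over the unbiased ones. Moreover, $1/5<\sigma_1\le\sqrt3/2$.
\end{theorem}

The proof requires the maximum of $A$. We extend $f^*$ monotonically to
the boundary of the cube.

\begin{proposition}\label{pr:probit}
  For all $f\in F$ we have $A(f)\le A_d$, with equality if and only if
  $f=f^*$ almost everywhere.
\end{proposition}

\begin{proof}
  Let $\varphi_k$ be the standard normal density on $\Rset^k$, and let
  $g(y)=f(\Phi(y_1),\dots,\Phi(y_d))$. Use orthonormal coordinates
  $(u,z)\in\Rset\times\Rset^{d-1}$ with $u=\ell(y)/\sqrt d$. Since
  $(\prod_i\partial_ig)^{1/d}\le\partial_ug/\sqrt d$,
  \[
    A(f)=\int\varphi_d^\alpha\Bigl(\prod_i\partial_ig\Bigr)^{1/(d+1)}
    \le d^{-\alpha/2}\int\varphi_{d-1}(z)^\alpha
    \int(\varphi_1\,\partial_ug)^\alpha\,du\,dz.
  \]
  The function $g$ is non-decreasing in $u$, so
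  $\int\partial_ug\,du\le1$. By Hölder's inequality, the inner integral is
  at most $(\int\varphi_1^d)^{1/(d+1)}$. Now
  \[
    \int\varphi_1^d=(2\pi)^{(1-d)/2}d^{-1/2},\qquad
    \int\varphi_{d-1}^\alpha=\bigl((2\pi)^{1-\alpha}/\alpha\bigr)^{(d-1)/2},
  \]
  which gives $A(f)\le A_d$. Equality requires, for almost every $z$, that
  $\partial_ug$ be a probability density proportional to $\varphi_1^d$.
  This forces $g=\Phi(\sqrt d\,u)$. For this function every inequality
  above is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
  The lower bound is Theorem~\ref{th:lower} at $f^*$. The upper bound
  follows from Theorem~\ref{th:upper}, Proposition~\ref{pr:probit} and the
  compactness of $F$. It remains to bound $\sigma_1^2=27\kappa^4/256$, so
  let $d=1$.

  For $X$ uniform on $[0,1]$, Theorem~3.1 of \citet{bbv} states that
  $\Var(f(X)-X)\le1/12$ for all $f\in F$. Apply it to the function
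  $x\mapsto\sum_{i=0}^{k-1}(f((i+x)/k)-f(i/k))$, which also belongs to $F$.
  It shows that the unbiased estimator
  \[
    \frac1k\sum_{i=0}^{k-1}f\Bigl(\frac{i+X}k\Bigr)-\frac{X-1/2}k
  \]
  has variance at most $1/(12k^2)$. On an interval where length times
  oscillation equals $a$, use this estimator with
  $k=\max(1,\lceil a/4\rceil)$. Its cost is at most
  $k+a^2/(12k^2)\le1+a/3$; by convexity it suffices to check this at
  $a=4(k-1)$ and $a=4k$.

  Cut $[0,L]$ into $m$ equal intervals, using $m-1$ evaluations. The values
  of $a$ sum to $L^2/m$. With $x=L/\sqrt6$, we get
  \[
    U(L)\le2m-1+\frac{L^2}{3m}=4x+\frac{2(m-x)^2}m-1.
  \]
  For $L\ge1$, the nearest positive integer $m$ to $x$ satisfies
  $|m-x|\le0.6$. Hence $\kappa\le4/\sqrt6$ and $\sigma_1^2\le3/4$.

  Conversely, let $g\in D_4$ jump from $0$ to $4$ at a uniform random
  point. For a fixed seed, a bounded method is a binary tree whose leaves
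  correspond to intervals of jump positions, with probabilities $q_i$.
  Kraft's inequality gives $\Esp N\ge\sum_iq_i\log_2(1/q_i)$, and the
  variance of $S(g)$ given leaf $i$ is $64q_i^2/3$. Thus
  $U(4)\ge\min_{q>0}(\log_2(1/q)+64q^2/3)>3.16$. So $\kappa>0.79$ and
  $\sigma_1>1/5$.
\end{proof}

\section{Deterministic methods}
\label{sec:det}

Let $e_n^{\rm det}$ be the minimax error over $F$ of deterministic,
possibly sequential, methods with sample size $n$. Here the problem on a
regular box is geometric, and the constants are explicit. Put
$\theta_2^-=\theta_2^+=5/(3\sqrt3)$ and, for $d\ge3$,
\[
  \theta_d^-=\frac d{d+1}\,(d!)^{1/d},\qquad
  \theta_d^+=\frac{\pi/d}{\sin(\pi/d)}\,(d!)^{1/d}.
\]

\begin{theorem}\label{th:det}
  For every $d\ge2$,
  \[
    \theta_d^-A_d^{1+1/d}\le\liminf_{n\to\infty}n^{1/d}e_n^{\rm det}
    \le\limsup_{n\to\infty}n^{1/d}e_n^{\rm det}\le\theta_d^+A_d^{1+1/d}.
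  \]
  In particular, $e_n^{\rm det}\sim5\cdot12^{-3/4}\,n^{-1/2}$ for $d=2$. Both
  bounds are equivalent to $\sqrt{d/e}$ as $d\to\infty$.
\end{theorem}

The lattice tiles and the volume bound below come from the theory of loop
networks \citep{wc}, where the number $5/(3\sqrt3)$ is familiar for planar
lattices. For arbitrary nodes in the plane, we count corners in the manner
of the moment theorem of \citet{ft}.

\begin{proof}
  \emph{Upper bound.} Let $\Gamma$ be a lattice of covolume one with a
  bounded fundamental domain $P\subset[0,\infty)^d$, and put
  $\theta=\int_P\ell$. Let $g$ be monotone on $Q_\Lambda$, and suppose that
  $r=g-\ell$ satisfies $|r|\le\eta\Lambda$. Take as nodes the points
  $y\in\Gamma$ with $y\pm P\subset Q_\Lambda$; there are at most $\Lambda^d$
  of them. Monotonicity gives
  \[
    \int_{y-P}r-\theta\le r(y)\le\int_{y+P}r+\theta.
  \]
  Each of the two families of tiles covers $Q_\Lambda$ up to a volume
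  $O(\Lambda^{d-1})$. So $|\sum_yr(y)-S(r)|\le(\theta+O(\eta))\Lambda^d$,
  where the implied constants depend only on $P$.

  After a pilot stage, use this rule on the rescaled regular boxes, and the
  deterministic crude method on the residual ones. With
  $t^\alpha=n/(A_d+C\eta)$ and $n$ large, there are at most $n$ evaluations,
  and the error is at most $(\theta+O(\eta))n/t$. Letting $\eta\to0$ bounds
  the upper limit by $\theta A_d^{1+1/d}$.

  To choose $P$, take a prime $q$ and an integer vector
  $a=(1,a_2,\dots,a_d)$. For each residue $b$ modulo $q$, let $z_b$ minimize
  $\ell$ among non-negative integer vectors with $a\cdot z\equiv b$; note
  that $\ell(z_b)<q$. Then $P=q^{-1/d}\bigcup_b(z_b+[0,1)^d)$ is a
  fundamental domain of $q^{-1/d}\{z\in\mathbb Z^d:a\cdot z\equiv0\}$, and
  \[
    \theta=q^{-1/d}\Bigl(\frac d2+\frac1q\sum_b\ell(z_b)\Bigr).
  \]
  For $d=2$, the choice $q=3$, $a=(1,2)$ gives $\theta=5/(3\sqrt3)$.

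  For $d\ge3$, draw $a_2,\dots,a_d$ and $b$ independently and uniformly
  modulo $q$. The events $\{a\cdot z\equiv b\}$, for
  $z\in\{0,\dots,q-1\}^d$, have probability $1/q$, and any two are
  independent or disjoint. For $k<q$, the second moment inequality bounds
  the probability that $\ell(z_b)>k$ by $(1+\binom{k+d}d/q)^{-1}$. Hence
  \[
    \Esp\,\ell(z_b)\le\int_0^\infty\frac{du}{1+u^d/(d!\,q)}=q^{1/d}\theta_d^+,
  \]
  and it remains to let $q\to\infty$.

  \emph{Lower bound.} Modify $f_0=f^*$ as in \eqref{eq:flat}, with $t$
  chosen so that the inner cubes have total volume
  $(1-2\eta)^dt^\alpha\sum_jv_j=n$. Run the method on the modified
  function. For an inner cube $Q$, let $Y$ consist of its boundary and of
  the nodes it contains, and put
  \[
    g^-(x)=\max_{y\in Y,\,y\le x}\ell(y),\qquad
    g^+(x)=\min_{y\in Y,\,y\ge x}\ell(y).
  \]
  These functions are monotone and equal to $\ell$ on $Y$. Inserting them
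  in the inner cubes gives two elements of $F$ that the method cannot
  distinguish. Its maximal error is thus at least
  $(2t)^{-1}\sum_Q\int_Q(g^+-g^-)$. By symmetry, and since $\eta$ is
  arbitrary, it suffices to prove that
  \begin{equation}\label{eq:det}
    \sum_Q\int_Q(\ell-g^-)\ge(\theta_d^--o(1))\,n.
  \end{equation}
  In $Y$, replace each boundary by the boundary vertices of a grid of mesh
  about $n^{-1/d^2}$. This changes $g^-$ by $o(1)$ uniformly, and leaves a
  total of $n'\le n+o(n)$ points. The set $\{\ell-g^-\le u\}$ now has volume
  at most $n'u^d/d!$. Integrating $(n-n'u^d/d!)_+$ over $u>0$ proves
  \eqref{eq:det} for $d\ge3$.

  For $d=2$, list the points of $Y$ as $y_1,y_2,\dots$ in non-increasing
  order of $\ell$. Let $R_j$ be the set of $x\in Q$ that dominate $y_j$ and
  no earlier point. These sets partition $Q$, and $g^-=\ell(y_j)$ on $R_j$.
  Up to a null set, $R_j-y_j$ is a union of $k_j\ge1$ rectangles
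  $[0,a]\times[0,b]$, with $k_j-1$ re-entrant corners. Each such corner of
  $R_j$ is a minimal element of $\{y_1,\dots,y_{j-1}\}$ that ceases to be
  minimal when $y_j$ is added. This happens at most once to each point. So,
  summing over all inner squares, $\sum k_j\le2n'$.

  We claim that a union $R$ of $k$ such rectangles satisfies, for $u>0$,
  \begin{equation}\label{eq:stair}
    \int_R(u-\ell)\le\frac{u^3}6\Bigl(1-\frac1{(2k+1)^2}\Bigr).
  \end{equation}
  By scaling, take $u=1$. With $z=x_1-x_2$, the set $R$ is described by
  $|z|\le\ell\le\omega(z)$. Here $\omega$ has slopes $\pm1$, and consists of
  at most $2k$ linear pieces between two half-lines on which
  $\omega=|z|$. Then
  \[
    \int_R(1-\ell)=\frac14\int_\Rset\bigl[(1-|z|)^2-(1-\omega)^2\bigr]dz
    \le\frac16-\frac14\int_{-1}^1(1-\omega)^2dz,
  \]
  because the bracket is non-positive for $|z|>1$. A piece that occupies a
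  length $b$ of $[-1,1]$ contributes at least $2(b/2)^3/3$ to the last
  integral. A half-line that does so contributes $b^3/3$. The integral is
  thus at least a sum of $4k+2$ terms $b_i^3/3$ with $b_i\ge0$ and
  $\sum b_i=2$. By convexity it is at least $\frac23(2k+1)^{-2}$, which
  proves \eqref{eq:stair}.

  The right-hand side of \eqref{eq:stair} is increasing and concave in $k$,
  and the mean of the $k_j$ is at most $2$. Therefore
  $\sum_Q\int_Q(\ell-g^-)\ge un-\frac4{25}u^3n'$. Taking $u=5/\sqrt{12}$
  proves \eqref{eq:det}.
\end{proof}

\section{Discussion}
\label{sec:disc}

For sequential integration of monotone functions, unbiasedness is free to
first order in every fixed dimension. The exponent $p$ affects the minimax
error only through a Gaussian moment. The unbiased problem \eqref{eq:U}
determines the performance of the best method of any kind, which gives a
precise form to the role that \citet{bbv} assign to unbiased methods. For
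$d=1$, the local error is $\sigma_1\gamma_p(\int\sqrt{f_0'})^2n^{-3/2}$ to
first order. The minimax variance lies asymptotically between
$1/(25n^3)$ and $3/(4n^3)$, compared with $1/(4n^2)$ for the best
nonsequential stratified estimator.

The results have three limitations. First, $\sigma_d$ is characterized but
not evaluated, even for $d=1$. Second, the methods $\hat S_n^*$ rely on
compactness and on near-minimizers of \eqref{eq:U}, so they are not
practical algorithms, and the proofs give no speed of convergence. Third,
we have not proved that $n^{1/d}e_n^{\rm det}$ converges for $d\ge3$.

Lemma~\ref{le:dual} suggests a way to approach $\sigma_1$ numerically. If a
finite prior $\pi$ and a function $h$ satisfy \eqref{eq:dual}, then
$U(L)\ge u$, and the lemma shows that such certificates come arbitrarily
close to $\kappa$. Computing good certificates, and finding simple methods
that nearly match them, are the natural next steps.

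\end{document}
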